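\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=(\roman*),itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\cC}{\bar{\mathcal C}}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vd}{\mathbf d}
\newcommand{\half}{\tfrac12}

\title{Quadratic Convexification of a Truncated Square via Zero Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Ouyang, and Yang determined the extreme rays of the cone of quadratics that are nonnegative on
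\[
\G:=[\half,2]^2\cap\{(x_1,x_2)\in\R^2\mid x_1x_2\le1\}.
\]
We give a short, self-contained proof of their theorem. By convex duality, a closed subcone is the whole cone once every nonnegative quadratic has its zeros among those of some nonzero member of the subcone. For the subcone generated by the listed rays, this condition is checked in a few lines. The argument needs no division into convex and nonconvex quadratics and no enumeration of contact multiplicities. The semidefinite representation of the lifted convex hull of $\G$ follows.
\end{abstract}

\section{Introduction}

This paper concerns the planar region
\[
\G:=\{(x_1,x_2)\mid x_1\ge\half,\ x_2\ge\half,\ x_1x_2\le1\}.
\]
With $I:=[\half,2]$ and
\[
A=(\half,\half),\qquad B=(\half,2),\qquad C=(2,\half),
\]
its boundary consists of the segments $AB$ and $AC$ and the arc $\Gamma:=\{(t,t^{-1})\mid t\in I\}$. The arc bends into the triangle $ABC$, so $\G$ is not convex.

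Minimizing a quadratic over $\G$ amounts to minimizing a linear function over the lifted convex hull
\[
\cC(\G):=\operatorname{conv}\{Y_{\vx}\mid \vx\in\G\},
\qquad
Y_{\vx}:=\begin{pmatrix}1\\ \vx\end{pmatrix}\begin{pmatrix}1\\ \vx\end{pmatrix}^{\!\top}.
\]
Here a \emph{quadratic} is a polynomial $q$ of degree at most two, regarded also as the symmetric $3\times3$ matrix for which $q(\vx)=Y_{\vx}\bullet q$. Put
\[
\N(\G):=\{q\mid q\ge0\text{ on }\G\},
\qquad
\K(\G):=\operatorname{cone}\{Y_{\vx}\mid \vx\in\G\},
\]
where $\operatorname{cone}$ denotes the set of finite nonnegative combinations. The cone $\K(\G)$ has the compact base $\cC(\G)$ and is therefore closed. Hence
\begin{equation}\label{eq:duality}
\K(\G)^*=\N(\G),\qquad \N(\G)^*=\K(\G),\qquad \cC(\G)=\K(\G)\cap\{Y\mid Y_{00}=1\}.
\end{equation}

Anstreicher and Burer \cite{AB} described the lifted hulls of triangles and rectangles. Bounds on the product $x_1x_2$ were treated in the space $(x_1,x_2,x_1x_2)$ by Belotti, Miller, and Namazifar \cite{BMN} and by Anstreicher, Burer, and Park \cite{ABP}. Zhang, Ouyang, and Yang obtained the complete lift, first for the region $\{\vx\in\R^2_+\mid x_1x_2\le1\}$ \cite{ZOYa} and then for $\G$ \cite{ZOY}. They have since applied their extreme-ray method to switching variables \cite{ZOYb}.

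The main theorem of \cite{ZOY} lists the extreme rays of $\N(\G)$, and the proof given there is the only one we know. Most of that proof goes into showing that no ray is missing. Convex quadratics are handled by KKT multipliers and local estimates. For the others, a multiplicity vector is attached to each boundary zero, and the patterns with one, two, three, four, and infinitely many zeros are examined in turn.

Our contribution is a much shorter proof of the same theorem, in which an unknown extreme ray is never analyzed. We show that the listed rays generate a closed cone $\M$, and that the zero set of each member of $\N(\G)$ lies in the zero set of a nonzero member of $\M$. Duality then gives $\M=\N(\G)$. Only containment of zero sets is required, so most patterns need no work. Any two points lie on a line, for instance, and a single tangent ray covers all subsets of $\{A,B,C,(v,v^{-1})\}$. Just one three-point pattern calls for a calculation.

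The duality step is standard convex geometry. Describing the boundary of a moment cone by zero sets goes back to Karlin and Shapley \cite{KS}; see \cite{dDS} for several variables. The step can also be viewed as a form of Straszewicz's theorem on the density of exposed points \cite{Str}, which was applied to nonnegative forms in \cite{BHORS}. The list of rays, the notation, and the boundary restrictions come from \cite{ZOY}, as do several elementary observations that are credited where they occur. We prove all of these again, and no result of \cite{ZOY} is assumed.

Section~\ref{sec:rays} contains the theorem and its proof. Section~\ref{sec:hull} recovers the semidefinite description of $\cC(\G)$, and Section~\ref{sec:conclusion} closes with a summary.

\section{Extreme rays of the nonnegativity cone}\label{sec:rays}

\subsection{Main theorem}

Write $AB^\circ$, $AC^\circ$, and $\Gamma^\circ$ for the three boundary pieces without their endpoints, and set
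\[
\ell_{AB}:=x_1-\half,\qquad \ell_{AC}:=x_2-\half,\qquad
\ell_{BC}:=\tfrac52-x_1-x_2,\qquad \ell_\Gamma:=1-x_1x_2 .
\]
We also use $L_v:=x_1+\frac v2x_2-v-\frac12$, which vanishes at $B$ and at $(v,v^{-1})$.

\begin{theorem}[Zhang, Ouyang, and Yang {\cite[Theorem 2.1]{ZOY}}]\label{thm:main}
The following quadratics generate the cone $\N(\G)$. Each spans an extreme ray, and there are no other extreme rays.
\begin{enumerate}
\item Affine squares $\ell^2$, with $\ell\ne0$ vanishing at two distinct points of $\G$.
\item The boundary products $\ell_{AB}\ell_{BC}$, $\ell_{AC}\ell_{BC}$, and $\ell_{AB}\ell_{AC}$.
\item The hyperbola ray $\ell_\Gamma$.
\item The tangent rays
\[
f_u:=\ell_{AB}(2-x_1)+u^2\ell_{AC}(2-x_2)-4u\,\ell_{AB}\ell_{AC},\qquad u\in I.
\]
\item The bitangent rays
\[
g^1_{v,w}:=\alpha L_v^2+(\alpha-1)f_v+\beta\ell_\Gamma
\quad\text{and}\quad
g^2_{v,w}(x_1,x_2):=g^1_{v,w}(x_2,x_1),
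\]
where $\frac12\le v<2$, $\frac12\le w<\frac{2+3v}4$, and
\[
\alpha:=\frac{16(2-w)^2}{9(2-v)^2},\qquad \beta:=4w-5+3(1-v)\alpha .
\]
\end{enumerate}
\end{theorem}

Throughout, $\M$ denotes the conic hull of the quadratics (i)--(v). Since $f_u(x_2,x_1)=u^2f_{1/u}(x_1,x_2)$, the cone $\M$ is invariant under exchange of the coordinates, as is $\G$.

\subsection{Road map of the proof}

Subsection~\ref{sec:listed} checks that the listed rays are nonnegative and extreme, and that $\M$ is closed. Subsection~\ref{sec:zeros} compares zero sets, and Subsection~\ref{sec:proof} concludes. We begin with two elementary lemmas.

The boundary restrictions of a quadratic $q$ are the polynomials
\[
b_{q\mid AB}(t):=q(\half,t),\qquad b_{q\mid AC}(t):=q(t,\half),\qquad P_q(t):=t^2q(t,t^{-1}),
\]
of degrees at most $2$, $2$, and $4$. All three are nonnegative on $I$ exactly when $q\ge0$ on $\partial\G$. The first lemma identifies a quadratic from its zeros; its last part is \cite[Lemma 2.5]{ZOY}.

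\begin{lemma}\label{lem:identify}
Let $h$ be a quadratic.
\begin{enumerate}
\item If $h$ and $\nabla h$ vanish at two distinct points $\vy,\vz$, then $h\in\R\ell^2$, where $\ell=0$ is the line through them.
\item If $P_h=0$, then $h\in\R\ell_\Gamma$.
\item If $h$ vanishes on $AC$ and $(t-\half)(t-v)^2$ divides $P_h$ for some $v<2$, then $h=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $h(\vx)=(\vx-\vy)^\top R(\vx-\vy)$ for a symmetric matrix $R$ with $R(\vz-\vy)=0$. Thus $R$ is a multiple of $\nabla\ell\,\nabla\ell^\top$.

(ii) The map $h\mapsto P_h$ sends $1,x_1,x_2,x_1^2,x_2^2$ to five distinct monomials. Its kernel is therefore one-dimensional, and it contains $\ell_\Gamma$.

(iii) Write $h=\ell_{AC}\ell$ with $\ell$ affine, so that $P_h(t)=(1-\frac t2)\cdot t\ell(t,t^{-1})$. The polynomial $t\ell(t,t^{-1})$ has degree at most two and is divisible by a cubic, so it is zero. Its coefficients are those of $\ell$.
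\end{proof}

The second lemma is \cite[Lemma 2.3]{ZOY}. We prove it by restricting to rays from $B$.

\begin{lemma}[Boundary property]\label{lem:boundary}
If $q(B)=0$ and $q\ge0$ on $\partial\G$, then $q\in\N(\G)$.
\end{lemma}

\begin{proof}
Let $\vx\in\G\setminus\{B\}$ and $\vd:=\vx-B$. Then $q(B+s\vd)=s\varphi(s)$, where $\varphi$ is affine and $\varphi(0)=\nabla q(B)^\top\vd$. Let $[s_0,s_1]$ be the component of $\{s\ge0\mid B+s\vd\in\G\}$ that contains $1$. It suffices to show that $\varphi\ge0$ at both endpoints. A positive endpoint corresponds to a point of $\partial\G$, so only the case $s_0=0$ needs an argument.

In that case the segment from $B$ to $\vx$ lies in $\G$. Differentiating the constraints $x_1\ge\half$ and $x_1x_2\le1$ at $B$ gives $d_1\ge0$ and $4d_1+d_2\le0$. Hence $\vd$ is a nonnegative combination of $(0,-1)$ and $(1,-4)$, the directions in which $AB$ and $\Gamma$ leave $B$. The derivatives of $q$ at $B$ in these directions are nonnegative, so $\varphi(0)\ge0$.
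\end{proof}

\subsection{The listed rays and their conic hull}\label{sec:listed}

It is convenient to rescale the bitangent rays. Define
\[
\gamma_{v,\tau}:=L_v^2+(1-\tau^2)f_v+3(1-\tau)(1-v-\tau)\ell_\Gamma .
\]
For $v,w<2$, put
\begin{equation}\label{eq:tau}
\tau=\frac{3(2-v)}{4(2-w)} .
\end{equation}
Then $\alpha=\tau^{-2}$ and $4w-5=3-3(2-v)/\tau$, which gives $\gamma_{v,\tau}=\tau^2g^1_{v,w}$. The range $\frac12\le w<\frac{2+3v}4$ becomes $1-\frac v2\le\tau<1$. Thus the rays $g^1_{v,w}$ correspond to the points of the compact trapezoid
\[
D:=\{(v,\tau)\mid v\in I,\ 1-\tfrac v2\le\tau\le1\}
\]
that lie off the edges $\tau=1$ and $v=2$. On these two edges,
\begin{equation}\label{eq:edges}
\gamma_{v,1}=L_v^2,\qquad
\gamma_{2,\tau}=\tau^2\ell_{BC}^2+3(1-\tau^2)\ell_{AC}\ell_{BC}.
\end{equation}
The second identity follows from $L_2=-\ell_{BC}$ and $f_2-3\ell_\Gamma=\ell_{BC}(3\ell_{AC}-\ell_{BC})$.

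Substitution gives the following boundary restrictions.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|ccc}
q & b_{q\mid AB}(t) & b_{q\mid AC}(t) & P_q(t)\\ \hline
L_v^2 & \frac{v^2}4(2-t)^2 & \bigl(t-\frac{2+3v}4\bigr)^2 & (t-\half)^2(t-v)^2\\
f_v & v^2(t-\half)(2-t) & (t-\half)(2-t) & (t-\half)(2-t)(t-v)^2\\
\ell_\Gamma & \half(2-t) & \half(2-t) & 0
\end{array}
\end{equation}
Combining the rows, we obtain for $\gamma=\gamma_{v,\tau}$ and all real $v,\tau$
\begin{align}
b_{\gamma\mid AC}(t)&=\bigl(\tfrac34(2-v)-\tau(2-t)\bigr)^2,\label{eq:gAC}\\
P_\gamma(t)&=(t-\half)(t-v)^2\bigl[(t-\half)+(1-\tau^2)(2-t)\bigr].\label{eq:gP}
\end{align}
When \eqref{eq:tau} holds, the right side of \eqref{eq:gAC} equals $\tau^2(t-w)^2$.

The next proof condenses that of \cite[Proposition 2.6]{ZOY}. It uses the familiar fact that a dominated polynomial inherits zeros; compare \cite{CL}.

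\begin{proposition}\label{prop:listed}
The quadratics {\rm(i)--(v)} lie in $\N(\G)$ and span extreme rays.
\end{proposition}

\begin{proof}
Nonnegativity is clear for (i)--(iii). For $f_u$ it follows from \eqref{eq:table} and Lemma~\ref{lem:boundary}. For $\gamma=\gamma_{v,\tau}$ with $(v,\tau)\in D$, the restrictions \eqref{eq:gAC} and \eqref{eq:gP} are nonnegative on $I$. By \eqref{eq:table}, $b_{\gamma\mid AB}(t)=(2-t)m(t)$ with $m$ affine. Here $m(\half)=\frac23\gamma(A)\ge0$ by \eqref{eq:gAC}, and
\[
m(2)=\tfrac32(1-\tau)\bigl[\tau v(2v-1)+(1-\tau)(v^2-v+1)\bigr]\ge0 .
\]
So Lemma~\ref{lem:boundary} applies to $\gamma$ as well.

For extremality, let $q$ be listed and let $0\le h\le q$ on $\G$. We must show that $h\in\R q$. Each boundary restriction of $h$ lies between $0$ and that of $q$ on $I$. It therefore vanishes to at least the same order at every point of $I$, endpoints included. Up to symmetry, there are five cases.
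\begin{enumerate}
\item Let $q=\ell^2$, and let $\vz\in\G$ be a zero of $\ell$. Then $h(\vx)=O(\|\vx-\vz\|^2)$ on $\G$. Since $\G$ contains segments leaving $\vz$ in two independent directions, both $h$ and $\nabla h$ vanish at $\vz$. There are two such points $\vz$, so Lemma~\ref{lem:identify}(i) applies.
\item Let $q=\ell_{AB}k$ with $k\in\{\ell_{AC},\ell_{BC}\}$. Then $h=\ell_{AB}\ell$ with $\ell$ affine and, by continuity, $0\le\ell\le k$ on $\G$. Thus $\ell$ vanishes at the two vertices where $k$ does, and $\ell\in\R k$.
\item Let $q=\ell_\Gamma$. Then $P_h=0$, and Lemma~\ref{lem:identify}(ii) applies.
\item Let $q=f_u$. All four roots of $P_q$ lie in $I$, so $P_h=\lambda P_q$ for some $\lambda$. By Lemma~\ref{lem:identify}(ii), $h-\lambda q$ is a multiple of $\ell_\Gamma$. It vanishes at $A$, so it is zero.
\item Let $q=g^1_{v,w}$. Since $b_{q\mid AC}=(t-w)^2$ with $w\in I$, some $h-\lambda q$ vanishes on $AC$. The cubic $(t-\half)(t-v)^2$ divides $P_q$, and hence also $P_h$. Lemma~\ref{lem:identify}(iii) gives $h=\lambda q$.\qedhere
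\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:closed}
The cone $\M$ is closed. It contains every affine square, every product of two affine functions nonnegative on $\G$, and every $\gamma_{v,\tau}$ with $(v,\tau)\in D$.
\end{proposition}

\begin{proof}
An affine function nonnegative on $\G$ is nonnegative at $A$, $B$, and $C$, so it is a nonnegative combination of $\ell_{AB}$, $\ell_{AC}$, and $\ell_{BC}$. The six squares and products of these three functions are listed, which proves the claim about products. A square $\ell^2$ with $\ell\neq0$ is listed if $\ell$ has a zero in the interior of $\G$. Otherwise $\ell$ has constant sign on $\G$, and $\ell^2$ is one of the products just considered (as in \cite[Lemma 2.7]{ZOY}). The claim about $\gamma_{v,\tau}$ follows from \eqref{eq:edges}.

Consequently, $\M$ is generated by the compact set $E$ consisting of the squares $\ell^2$ with coefficient norm $\|\ell\|=1$, the quadratics (ii)--(iv), and the $\gamma_{v,\tau}$, $(v,\tau)\in D$, together with their mirror images. Every member of $E$ is nonzero and nonnegative on $\G$, and so has positive integral over $\G$. The compact convex set $\operatorname{conv}E$ thus misses the origin, and the cone it generates is closed.
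\end{proof}

\subsection{Zero sets and the covering principle}\label{sec:zeros}

For $q\in\N(\G)$, let $Z(q):=\{\vx\in\G\mid q(\vx)=0\}$. The following lemma replaces the search for extreme rays.

\begin{lemma}[Covering principle]\label{lem:cover}
Let $\mathcal P\subseteq\N(\G)$ be a closed convex cone. Suppose that for every nonzero $q\in\N(\G)$, some nonzero $h\in\mathcal P$ vanishes on $Z(q)$. Then $\mathcal P=\N(\G)$.
\end{lemma}

\begin{proof}
By \eqref{eq:duality} and the bipolar theorem, it suffices to show that $\mathcal P^*\subseteq\K(\G)$. Suppose that $Y^1\in\mathcal P^*\setminus\K(\G)$. No nonzero quadratic vanishes on $\G$, so $\K(\G)$ has an interior point $Y^0$. Since $\K(\G)$ is closed, it has a boundary point
\[
Y=(1-\theta)Y^0+\theta Y^1,\qquad 0<\theta<1.
\]
A supporting hyperplane at $Y$ gives a nonzero $q\in\N(\G)$ with $Y\bullet q=0$. Write $Y=\sum_i\lambda_iY_{\vz_i}$ with $\lambda_i>0$ and $\vz_i\in\G$. Then $\sum_i\lambda_iq(\vz_i)=0$, so every $\vz_i$ lies in $Z(q)$. The quadratic $h$ provided by the hypothesis therefore satisfies $Y\bullet h=0$. However, $Y^1\bullet h\ge0$, and $Y^0\bullet h>0$ because $Y^0$ is interior to $\K(\G)$ and $h$ is a nonzero member of $\K(\G)^*$. This is a contradiction.
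\end{proof}

To verify the hypothesis for $\M$, we first set aside the quadratics that have an evident decomposition. Part (iii) below is the classical description of two conics in double contact. Its second alternative is also obtained in \cite{ZOY}, by comparing coefficients.

\begin{lemma}\label{lem:easy}
A quadratic $q\in\N(\G)$ belongs to $\M$ in each of the following cases:
\begin{enumerate}
\item $q$ has a zero in the interior of $\G$;
\item $q$ vanishes identically on $AB$ or on $AC$;
\item $q$ has two distinct zeros $\vy,\vz\in\Gamma^\circ$, or zeros $\vy\in AB^\circ$ and $\vz\in AC^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), the zero is an unconstrained local minimizer, so $q$ is a sum of affine squares. In case (ii), $q$ equals $\ell_{AB}$ or $\ell_{AC}$ times an affine function nonnegative on $\G$. Proposition~\ref{prop:closed} covers both.

In case (iii), let $k:=\ell_\Gamma$ in the first alternative and $k:=\ell_{AB}\ell_{AC}$ in the second. Near $\vy$ and $\vz$, the set $\G$ coincides with $\{k\ge0\}$ and $\nabla k\neq0$. Since both points minimize $q$, the gradient of $q$ is a multiple of $\nabla k$ at each of them. Let $\ell=0$ be the line through $\vy$ and $\vz$. The quadratic $k$ does not vanish identically on this line, so $\vy$ and $\vz$ are its only roots there, and both are simple.

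Choose $\eta$ so that $r:=q-\eta k$ has $\nabla r(\vy)=0$. On the line, $r$ has a double root at $\vy$ and another root at $\vz$, so it vanishes identically. Thus $\nabla r(\vz)$ is orthogonal to $\vz-\vy$. It is also a multiple of $\nabla k(\vz)$, which is not orthogonal to $\vz-\vy$. Hence $\nabla r(\vz)=0$, and Lemma~\ref{lem:identify}(i) yields
\[
q=\lambda\ell^2+\eta k .
\]
Since $k$ changes sign along the line at $\vy$, there is a point of $\G$ with $\ell=0<k$. Evaluating there gives $\eta\ge0$. At $B$ we have $k=0\ne\ell$, which gives $\lambda\ge0$. Therefore $q\in\M$.
\end{proof}

\begin{proposition}\label{prop:zeros}
For every nonzero $q\in\N(\G)$, some nonzero $h\in\M$ vanishes on $Z(q)$.
\end{proposition}

\begin{proof}
If $q\in\M$, take $h=q$. If $Z(q)$ has at most two points, take $h=\ell^2$, where $\ell=0$ is a line containing them. Assume now that $q\notin\M$ and that $Z(q)$ has at least three points. By Lemma~\ref{lem:easy} and symmetry, we may assume that
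\[
Z(q)\subseteq\{A,B,C,(v,v^{-1})\}\cup AC^\circ
\quad\text{for some }v\in(\half,2).
\]
If $q$ has no zero on $AC^\circ$, take $h=f_v$, which vanishes at the four displayed points by \eqref{eq:table}.

It remains to exclude a zero $(w,\half)\in AC^\circ$. Such a zero is a double root of $b_{q\mid AC}$, so $b_{q\mid AC}=\lambda(t-w)^2$, and $\lambda>0$ by Lemma~\ref{lem:easy}(ii). Then $q$ has no other zero on $AC$, and hence
\[
Z(q)=\{B,(w,\half),(v,v^{-1})\}.
\]
As $P_q\ge0$ on $I$, it follows that $(t-\half)(t-v)^2$ divides $P_q$. Define $\tau$ by \eqref{eq:tau}; since $w>\half$, we have $\tau>1-\frac v2$. By \eqref{eq:gAC} and \eqref{eq:gP}, Lemma~\ref{lem:identify}(iii) applies to $q-\lambda\tau^{-2}\gamma_{v,\tau}$ and gives
\[
q=\lambda\tau^{-2}\gamma_{v,\tau}.
\]
The bracket in \eqref{eq:gP} must then be nonnegative as $t\downarrow\half$, which forces $\tau\le1$. Thus $(v,\tau)\in D$ and $q\in\M$, contrary to our assumption.
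\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:listed} and~\ref{prop:closed}, the listed rays are extreme and generate a closed subcone $\M$ of $\N(\G)$. Proposition~\ref{prop:zeros} and Lemma~\ref{lem:cover} give $\M=\N(\G)$. In particular, a quadratic spanning an extreme ray is a finite nonnegative combination of listed quadratics, and by extremality it is a multiple of one of them.
\end{proof}

\section{The lifted convex hull $\cC(\G)$}\label{sec:hull}

For completeness, we deduce the semidefinite representation given in \cite[Section 3]{ZOY}, following the argument used there. Let $\N_B$ and $\N_C$ be the faces of $\N(\G)$ defined by $q(B)=0$ and $q(C)=0$. For any quadratic $q$, let $\widehat b_{q\mid AB}$ be the quotient of $b_{q\mid AB}$ by $2-t$, and let $\widehat P_q$ be the quotient of $P_q$ by $t-\half$, with remainders discarded.

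Pair a vector $y=(y_0,\dots,y_d)$ with a polynomial by $\langle y,\sum_ip_it^i\rangle:=\sum_ip_iy_i$. Let $\mathcal H_d$ be the dual of the cone of polynomials of degree at most $d$ that are nonnegative on $I$. The classical solution of the truncated moment problem on an interval \cite[Chapter 10]{Sch} states that
\begin{align*}
\mathcal H_1&=\{y\mid \half y_0\le y_1\le2y_0\},\\
\mathcal H_2&=\{y\mid (y_{i+j})_{i,j=0}^1\succeq0,\ \tfrac52y_1-y_2-y_0\ge0\},\\
\mathcal H_3&=\{y\mid (y_{i+j+1}-\half y_{i+j})_{i,j=0}^1\succeq0,\ (2y_{i+j}-y_{i+j+1})_{i,j=0}^1\succeq0\}.
\end{align*}

\begin{corollary}
Let $\Pi$ be the permutation matrix that exchanges $x_1$ and $x_2$. Then
\[
\cC(\G)=\{Y\succeq0\mid Y_{00}=1,\ Y\in\N_B^*,\ \Pi Y\Pi\in\N_B^*\}.
\]
Moreover, $Y\in\N_B^*$ if and only if there are $\lambda\in\R$ and $y^d\in\mathcal H_d$, $d=1,2,3$, satisfying the six linear equations
\[
Y\bullet q=\lambda q(B)+\langle y^1,\widehat b_{q\mid AB}\rangle+\langle y^2,b_{q\mid AC}\rangle+\langle y^3,\widehat P_q\rangle,
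\qquad q\in\{1,x_1,x_2,x_1^2,x_1x_2,x_2^2\}.
\]
\end{corollary}

\begin{proof}
Each quadratic in Theorem~\ref{thm:main} is a square or vanishes at $B$ or $C$. Hence $\N(\G)=\mathbb S^3_++\N_B+\N_C$, and \eqref{eq:duality} gives the first assertion.

Consider the linear map $T:q\mapsto(\widehat b_{q\mid AB},b_{q\mid AC},\widehat P_q)$ on the subspace $\{q\mid q(B)=0\}$. By Lemma~\ref{lem:boundary}, $\N_B=T^{-1}(\mathcal Q)$, where $\mathcal Q$ is the cone of triples of polynomials of degrees at most $1$, $2$, and $3$ that are nonnegative on $I$. The image of $2-x_2+\ell_\Gamma$ is $(\frac32,\frac52-\frac t2,2t)$, an interior point of $\mathcal Q$. When the range of a linear map $T$ meets the interior of a closed convex cone $\mathcal Q$, one has $(T^{-1}\mathcal Q)^*=T^*\mathcal Q^*$ \cite[Corollary 16.3.2]{Roc}. Finally, two linear functionals agree on $\{q\mid q(B)=0\}$ exactly when they differ by a multiple of $q\mapsto q(B)$.
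\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved the classification of \cite{ZOY} by covering zero sets. Showing that the list is complete reduces to one duality lemma, one decomposition for conics in double contact, and one three-point interpolation. Rays with degenerate contacts, such as $f_{1/2}$ and $g^1_{1/2,w}$, need no separate treatment, because they are limits of the nondegenerate ones and enter through the closedness of $\M$. The proof of the covering principle uses only that $\G$ is compact with nonempty interior, so it can be used to test a proposed list of rays for any other such region.

\end{document}
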